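\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\FIN}{\mathrm{FIN}}
\newcommand{\TxtEx}{\mathrm{TxtEx}}
\newcommand{\pr}[1]{\langle #1\rangle}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\slack}{slack}

\title{Simulating probabilistic learners by finite teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Can a learner that succeeds with probability $p$ be replaced
  by finitely many deterministic learners of which a fraction $p$ succeed?
  Ambainis proved that it can in Popperian finite learning,
  and asked for analogues of his results
  in unrestricted finite learning and in language identification in the limit.
  For finite learning we show that the answer is negative for every $p<3/7$,
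  although a team of size $s$ can always have $ps-O(1/p)$ successful members.
  For language identification, where a simulation without loss is known to be impossible at $p=1/2$,
  we show that a team of size $s$ can always have $ps-O(s^{3/4})$ successful members.
  In both models, therefore, finite teams come arbitrarily close to probabilistic learners
  but in general do not match them.
\end{abstract}

\section{Introduction}

This paper is about removing randomness from learning algorithms
in two of Gold's \cite{Gold} models of inductive inference.
Let $\varphi_e$ be the partial computable function with index (or \emph{program}) $e$,
let $W_e$ be the recursively enumerable set with index (or \emph{grammar}) $e$,
and let $W_{e,t}$ be the part of $W_e$ enumerated in $t$ steps.
As usual, a computation of $t$ steps involves only arguments and values below $t$.
We write $\sigma\sqsubseteq\tau$ when $\sigma$ is a prefix of $\tau$,
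and $\sigma\sqsubset\tau$ when it is a proper prefix.
A program $e$ \emph{extends} a string $\sigma$ of natural numbers
if $\varphi_e(i)=\sigma(i)$ for all $i<|\sigma|$.

In \emph{finite learning}, $\FIN$,
an algorithm reads the values $f(0),f(1),\ldots$ of a total computable function
and outputs at most one program.
It \emph{identifies} $f$ if it outputs a program for $f$.
In \emph{language identification in the limit}, $\TxtEx$,
an algorithm reads a \emph{text} for a recursively enumerable set $L$,
i.e., an infinite sequence that lists exactly the elements of $L$
(repetitions and a pause symbol are allowed).
It succeeds on the text if its conjectures converge to a single grammar for $L$,
and it \emph{identifies} $L$ if it succeeds on every text for $L$.

A \emph{probabilistic learner} $M$ may also toss a fair coin.
We let $p_M(f)$ be the probability that it identifies $f$,
and $p_M(L)$ be the infimum of its probability of success over the texts for $L$.
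For $\mathrm{I}\in\{\FIN,\TxtEx\}$ and $p\in(0,1]$,
a class of targets belongs to $\mathrm{I}\pr{p}$ if some $M$ satisfies $p_M\ge p$ on the whole class.
The class belongs to $[r,s]\mathrm{I}$ if there is a \emph{team} of $s$ deterministic learners
such that each target in the class is identified by at least $r$ of them.
We call $r/s$ the \emph{ratio} of the team.

Running a random member of a team shows that $[r,s]\mathrm{I}\subseteq\mathrm{I}\pr{r/s}$.
The \emph{team simulation problem} asks for a converse.
One cannot simply fix $s$ random coin sequences:
there are infinitely many targets, and all $s$ runs may fail on one of them.

For learning functions in the limit, the converse is Pitt's theorem \cite{Pitt}.
For $\FIN$, a probabilistic learner can be simulated by a team of ratio at least $p$
when $p>1/2$ \cite{Freivalds,DPVW}, when $p=1/2$ \cite{JSV},
and when $p$ is slightly below $1/2$ \cite{DKV}.
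Ambainis \cite{Ambainis:PFIN} proved the same for all $p$ in Popperian finite learning,
the variant of $\FIN$ in which even wrong conjectures must be total.
He left open the extension of his results to $\FIN$ and $\TxtEx$
(see also \cite{Ambainis:survey}, Sections 6, 8, and~9).
For $\TxtEx$, Jain and Sharma \cite{JS} gave team simulations for $p>5/8$
and showed that no $[k,2k]\TxtEx$ contains $\TxtEx\pr{1/2}$.
We know of no earlier result showing that, for general $p$,
the ratio of a team simulating $\TxtEx\pr{p}$ can even approach $p$.

\subsection*{The contents of this paper}

There are three main results:
\begin{itemize}
\item
  $\TxtEx\pr{p}\subseteq[r,s]\TxtEx$ whenever $r\le ps-8s^{3/4}$
  (Section~\ref{sec:languages});
\item
  $\FIN\pr{p}\subseteq[r,s]\FIN$ whenever $r\le ps-4/p-2$
  (Section~\ref{sec:finite});
\item
  $\FIN\pr{p}\nsubseteq[r,s]\FIN$ whenever $r\ge ps$ and $p<3/7$
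  (Sections~\ref{sec:game}--\ref{sec:exact}).
\end{itemize}
The first rests on a fact about enumerable sets that does not mention learning,
and we prove that fact separately in Section~\ref{sec:sparse}.
The other two determine, for every $p<3/7$,
the best number of successes in a team of size $s$ to within an additive term independent of $s$.
The three proofs can be read in any order.

We identify the coin tosses with the binary digits of a number $\omega\in[0,1)$
and write $\lambda$ for Lebesgue measure.
After slowing a learner down, which cannot decrease its probability of success,
we may assume that its current conjecture $M^\omega(\sigma)$
is defined for all $\omega$ and all finite inputs $\sigma$
and depends only on the first $|\sigma|$ digits of $\omega$.
In finite learning the current conjecture is ``?'' on the empty input
and changes at most once as the input grows.

\section{Sparsification of weighted lists of grammars}
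\label{sec:sparse}

Suppose we are given a probability distribution on finitely many grammars.
We would like to replace it by the uniform distribution on a short list of grammars
so that no language loses much probability.
This would be trivial if we could tell which grammars are equivalent.
The next theorem does it without that information,
and the length of the new list does not depend on the length of the old one.

\begin{theorem}\label{thm:sparse}
  There is an algorithm that takes a positive integer $w$,
  grammars $e_1,\ldots,e_n$,
  and a rational probability distribution $\mu$ on $\{1,\ldots,n\}$,
  and outputs grammars for $m:=w^3$ sets $V_1,\ldots,V_m$ such that, for every language $L$,
  \begin{equation}\label{eq:sparse}
    \left|\{j\mid V_j=L\}\right|
    \ge
    m\,\mu\{i\mid W_{e_i}=L\}-2w^2.
  \end{equation}
\end{theorem}

\begin{proof}
  We enumerate the sets $V_j$ uniformly in the input;
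  their grammars are then given by the s-m-n theorem.

  \smallskip\noindent\emph{The construction.}
  We build a growing finite partial order $\preceq$.
  Each of its nodes $v$ carries a finite set $G_v$,
  and $v\preceq v'$ implies $G_v\subseteq G_{v'}$.
  Each $i\in\{1,\ldots,n\}$ has a current position $\pos(i)$,
  which is a node satisfying $G_{\pos(i)}\subseteq W_{e_i}$.
  There are also $m$ \emph{tokens} placed at nodes.
  Positions and tokens move only upwards,
  and $V_j$ is the union of the sets $G_v$ over the nodes visited by token $j$.
  Initially there is a single node, which carries $\emptyset$.

  For any set $X$ of nodes put
  \[
    \slack(X)
    :=
    m\,\mu\{i\mid\pos(i)\in X\}-(\text{the number of tokens in $X$}).
  \]
  This is an additive set function, and it vanishes on the set of all nodes.
  We maintain the invariant
  \begin{equation}\label{eq:invariant}
    \slack(U)\ge0
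    \quad\text{for every upward closed set $U$}.
  \end{equation}

  Call $J\subseteq\{1,\ldots,n\}$ \emph{heavy} if $\mu(J)\ge1/w$.
  Stage $t$ has two steps.
  \begin{enumerate}
  \item
    Consider each heavy set $J$ in turn.
    Let $k$ be the number of times it has fired so far, and let
    \[
      G:=\bigcup_{i\in J}\left(G_{\pos(i)}\cup W_{e_i,k}\right).
    \]
    If $G\subseteq W_{e_i,t}$ for all $i\in J$, then $J$ \emph{fires}.
    This means that we create a node $z$ with $G_z:=G$,
    place it above exactly those old nodes that are $\preceq\pos(i)$ for some $i\in J$,
    and set $\pos(i):=z$ for all $i\in J$.
  \item
    As long as some token can be moved to a strictly higher node
    without violating \eqref{eq:invariant}, make such a move.
  \end{enumerate}
  The first step preserves \eqref{eq:invariant}, since it only moves positions upwards.
  The second step terminates, since the order is finite.

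  Two nodes created by intersecting heavy sets are comparable,
  and the initial node lies below all others.
  Therefore
  \begin{equation}\label{eq:width}
    \text{every antichain has at most $w$ nodes.}
  \end{equation}

  \smallskip\noindent\emph{Clusters.}
  Call a heavy set \emph{persistent} if it fires infinitely often.
  If $J$ is persistent, all $W_{e_i}$, $i\in J$, are the same language,
  and the sets $G_z$ created by $J$ increase to that language.
  Join two persistent sets when they intersect,
  and call the union of a connected component a \emph{cluster}.
  Clusters are disjoint and heavy, so there are at most $w$ of them.
  All elements of a cluster $K$ have the same language, which we denote $L_K$.

  For any $L$, the set $J$ of those $i$ that satisfy $W_{e_i}=L$ and lie in no cluster is not heavy.
  Indeed, the positions of its elements eventually stop changing.
  If $J$ were heavy, it would fire only finitely often,
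  its set $G$ would eventually be a fixed finite subset of $L$,
  and so it would fire again.
  Thus
  \begin{equation}\label{eq:clusters}
    \sum_{K:L_K=L}\mu(K)\ge\mu\{i\mid W_{e_i}=L\}-1/w.
  \end{equation}

  Call a token \emph{stalled} if it moves only finitely often.
  Choose a stage after which no stalled token moves and only persistent sets fire,
  and call the nodes created after it \emph{late}.
  Each late node is associated with the cluster containing the set that created it.
  By induction on the order of creation,
  all late nodes below a late node of $K$ are also nodes of $K$.
  Hence a token that is not stalled eventually moves only among the late nodes of one cluster $K$;
  we say that it \emph{belongs} to $K$.
  It visits infinitely many nodes created by the same persistent set,
  and so its set $V_j$ is $L_K$.
  In view of \eqref{eq:clusters} and $m/w=w^2$,
  it remains to show that at least $m\mu(K)-w$ tokens belong to each cluster $K$.

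  \smallskip\noindent\emph{Counting the tokens of a cluster.}
  If at some time a node $v$ satisfies $v\preceq\pos(i)$ for one $i\in K$,
  then eventually it does so for all $i\in K$.
  This is because the set of such $i$ never shrinks,
  and it absorbs any persistent set that meets it the next time that set fires.

  Let $Q$ be the set of final nodes of stalled tokens that are at some time $\preceq\pos(i)$ for some $i\in K$.
  The nodes of $Q$ are not late.
  By the previous paragraph, some late node $z$ of $K$ lies strictly above all of them.
  For the same reason we can choose a later stage at the end of which
  $z\preceq\pos(i)$ for all $i\in K$
  and every token that is not stalled is at a late node.
  Consider the configuration at that moment.

  Let $v$ be a maximal element of $Q$.
  The stalled token at $v$ cannot be moved to $z$.
  So there is an upward closed set $U_v$ with $z\in U_v$, $v\notin U_v$, and $\slack(U_v)<1$.
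  Let $U$ be the intersection of these sets (the set of all nodes if $Q=\emptyset$).
  For upward closed $U'$ and $U''$ we have, by \eqref{eq:invariant},
  \begin{align*}
    \slack(U'\cap U'')
    &=\slack(U')+\slack(U'')-\slack(U'\cup U'')\\
    &\le\slack(U')+\slack(U''),
  \end{align*}
  and so \eqref{eq:width} gives $\slack(U)\le w$.
  Notice that $U$ contains $z$ and is disjoint from $Q$.

  Let $D$ be the set of nodes that are $\preceq\pos(i)$ for some $i\in K$.
  The set $U\setminus D$ is upward closed, whence $\slack(U\cap D)\le\slack(U)\le w$.
  Since $U\cap D$ contains the positions of all elements of $K$,
  it contains at least $m\mu(K)-w$ tokens.
  None of these is stalled, because a stalled token in $D$ is at a node of $Q$.
  They are therefore at late nodes in $D$, and so they belong to $K$.
\end{proof}

\begin{remark}
  The order in this proof is up-growing (each new node is maximal when it arrives) and has bounded width.
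  Felsner \cite{Felsner} showed how to partition such orders into boundedly many chains on-line,
  which amounts to bringing one token to every node.
  Here the number of tokens has to be nearly proportional to a given weight,
  and this is the purpose of \eqref{eq:invariant}.
\end{remark}

\section{Language identification}
\label{sec:languages}

To apply Theorem~\ref{thm:sparse} we have to extract finite lists of grammars from a probabilistic learner $M$.
We use a probabilistic form of the locking sequences of Blum and Blum \cite{BB}.
The device of searching in the limit for the first such sequence is also standard;
see \cite{Fulk}.

Call a subset of $[0,1)$ \emph{simple} if it is a finite union of intervals $[a,b)$ with rational endpoints.
A finite sequence is \emph{in} $L$ if all its elements other than pauses belong to $L$.
A \emph{$\delta$-lock} for $L$ is a pair $(\tau,B)$, where $\tau$ is in $L$ and $B$ is simple,
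such that for every $\tau'\sqsupseteq\tau$ in $L$,
\begin{equation}\label{eq:lock}
  \lambda\{\omega\in B\mid\text{$M^\omega$ changes its conjecture between $\tau$ and $\tau'$}\}
  \le\delta.
\end{equation}

\begin{lemma}\label{lem:lock}
  Let $\sigma$ be in $L$, let $E$ be simple, and let $u,\delta>0$ be rational.
  Suppose there is no $\delta$-lock $(\tau,B)$ for $L$
  with $\tau\sqsupseteq\sigma$, $B\subseteq E$, and $\lambda(B)=u$.
  Then there is a text for $L$ extending $\sigma$ on which
  $\lambda\{\omega\in E\mid\text{$M^\omega$ converges}\}\le u$.
\end{lemma}

\begin{proof}
  All sequences in this proof are in $L$ and extend $\sigma$.
  Let $E(\tau,\tau')$ be the simple set of those $\omega\in E$
  for which the conjecture does not change between $\tau$ and $\tau'$.

  Suppose that $a:=\inf_{\tau\sqsupseteq\tau_0}\lambda(E(\tau_0,\tau))\ge u$ for some $\tau_0$.
  Choose $\tau\sqsupseteq\tau_0$ with $\lambda(E(\tau_0,\tau))\le a+\delta$
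  and a simple set $B\subseteq E(\tau_0,\tau)$ of measure $u$.
  The set in \eqref{eq:lock} is contained in $E(\tau_0,\tau)\setminus E(\tau_0,\tau')$,
  so $(\tau,B)$ is a $\delta$-lock, contrary to the assumption.

  Hence every $\tau$ has an extension $\tau'$ with $\lambda(E(\tau,\tau'))<u$.
  Build a text by alternately passing to such an extension and appending the next item of a fixed text for $L$.
  For each $n$, the set of $\omega\in E$ with no change of conjecture after time $n$ has measure less than $u$.
  These sets increase to the set of $\omega\in E$ for which $M^\omega$ converges.
\end{proof}

The team in the following theorem does not depend on $p$,
and it is compared with $M$ on each language separately.

\begin{theorem}\label{thm:languages}
  For every probabilistic learner $M$ and every $s$ there is a team of $s$ deterministic learners
  such that each language $L$ is identified by at least $p_M(L)s-8s^{3/4}$ of them.
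  In particular, $\TxtEx\pr{p}\subseteq[r,s]\TxtEx$ whenever $r\le ps-8s^{3/4}$.
\end{theorem}

\begin{proof}
  Set $w:=\lfloor s^{1/4}\rfloor$ and $\delta:=w^{-2}$,
  and fix an effective enumeration of all pairs $(\tau,B)$.
  Given $L$, let $\tau_0$ be the empty sequence.
  For $k=1,2,\ldots$, let $(\tau_k,B_k)$ be the first $\delta$-lock for $L$ satisfying
  \begin{equation}\label{eq:next}
    \tau_k\sqsupseteq\tau_{k-1},
    \qquad
    \lambda(B_k)=1/w,
    \qquad
    B_k\cap(B_1\cup\cdots\cup B_{k-1})=\emptyset,
  \end{equation}
  for as long as such a lock exists.
  This defines $\ell$ pairs, for some $\ell\in\{0,\ldots,w\}$.

  These pairs can be found in the limit from any text for $L$.
  After reading $n$ items, call $(\tau,B)$ \emph{plausible}
  if $\tau$ is in the finite set seen so far
  and \eqref{eq:lock} holds for all its extensions of length at most $n$ in that set.
  Plausibility is decidable.
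  A fixed pair is plausible for all large $n$ if it is a $\delta$-lock for $L$,
  and implausible for all large $n$ otherwise.
  Repeat the selection above using the plausible pairs among the first $n$.
  By induction on $k$, the $k$th selected pair converges to $(\tau_k,B_k)$ for each $k\le\ell$.

  The team has $w$ groups of $w^3$ members; its other $s-w^4$ members are arbitrary.
  When the $k$th selected pair is $(\tau,B)$,
  group $k$ applies Theorem~\ref{thm:sparse} to the distribution of $M^\omega(\tau)$ for $\omega$ uniform in $B$,
  and its members conjecture the resulting $w^3$ grammars.
  (When there is no $k$th selected pair, they conjecture $0$.)
  For $k\le\ell$ put
  \[
    \alpha_k:=w\,\lambda\{\omega\in B_k\mid W_{M^\omega(\tau_k)}=L\}.
  \]
  The limiting conjectures of group $k$ do not depend on the text,
  so at least $w^3\alpha_k-2w^2$ of its members identify $L$.

  Apply Lemma~\ref{lem:lock} with $\sigma:=\tau_\ell$, $u:=1/w$,
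  and $E$ the complement of $B_1\cup\cdots\cup B_\ell$.
  On the resulting text, $M^\omega$ with $\omega\in B_k$ can succeed
  only if $M^\omega(\tau_k)$ is correct or is changed later.
  Therefore
  \[
    p_M(L)
    \le\frac1w+\sum_{k=1}^{\ell}\left(\frac{\alpha_k}{w}+\delta\right)
    \le\frac2w+\frac1w\sum_{k=1}^{\ell}\alpha_k.
  \]
  The number of members identifying $L$ is thus at least
  \[
    w^3\left(w\,p_M(L)-2\right)-2w^3=p_M(L)w^4-4w^3.
  \]
  Finally, $w^4\ge s-4s^{3/4}$ and $w^3\le s^{3/4}$.
\end{proof}

So a team of size $O(\epsilon^{-4})$ achieves ratio $p-\epsilon$.
By the result of Jain and Sharma \cite{JS} for $p=1/2$,
we cannot in general take $\epsilon=0$, however large the team.

\begin{remark}
  Charikar, Pabbaraju, and Tewari \cite{CPT} remove randomness from list identification
  of a countable collection of languages.
  Their criterion asks only that the guesses be eventually correct as languages.
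  The difficulty in Theorem~\ref{thm:languages} is a different one:
  each member must converge to one grammar, and equivalence of grammars is undecidable.
\end{remark}

\section{Finite learning}
\label{sec:finite}

The initial segments of functions form a tree.
This lets us pass rounding errors from a node to one of its children
and keep the loss bounded as the team grows.

\begin{theorem}\label{thm:finite}
  If $r\le ps-4/p-2$, then $\FIN\pr{p}\subseteq[r,s]\FIN$.
\end{theorem}

\begin{proof}
  Fix a probabilistic learner $M$, and give the coin space total mass $s$ by setting $\nu:=s\lambda$.
  For strings $\sigma,\tau$ put
  \begin{align*}
    I(\sigma)&:=\nu\{\omega\mid M^\omega(\sigma)\ne{?}\},
    \qquad
    \theta(\sigma):=\lceil I(\sigma)\rceil-I(\sigma)\in[0,1),\\
    A_t(\sigma,\tau)&:=\nu\{\omega\mid\text{$M^\omega(\sigma)$ is a program seen in $t$ steps to extend $\tau$}\}.
  \end{align*}
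  These are computable rational numbers.
  Choose a rational $h\in(0,ps)$ so close to $ps$ that $\lfloor4s/h\rfloor\le4/p$.

  We define a decidable tree of strings, called \emph{checkpoints}.
  Its root is the empty string.
  The children of a checkpoint $\sigma$ are the minimal strings $\tau\sqsupset\sigma$
  with $A_{|\tau|}(\tau,\sigma)\ge h$;
  they are pairwise incomparable.
  For a child $\tau$ of $\sigma$ put $a_t(\tau):=A_t(\sigma,\tau)$.
  The first child $\tau$ of $\sigma$ found to satisfy $a_t(\tau)\ge h/2$ as $t$ grows
  becomes, permanently, the \emph{favourite} child of $\sigma$.
  Let $d_t(\tau)$ be the number of checkpoints on the path to $\tau$,
  including $\tau$ and excluding the root, that are not favourites at stage $t$.
  The \emph{quota} of a child $\tau$ of $\sigma$ is
  \[
    q_t(\tau):=\max\left(0,\lfloor a_t(\tau)+\theta(\sigma)-d_t(\tau)\rfloor\right).
  \]
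  Quotas do not decrease with $t$.
  At each stage only finitely many of them are positive, and these can be listed effectively.
  The children of the root always have quota $0$.

  When the team has read a checkpoint $\sigma$ with parent $\rho$,
  the members numbered $\lceil I(\rho)\rceil+1,\ldots,\lceil I(\sigma)\rceil$ output programs.
  Each of these programs starts at $\sigma$, may later be moved from checkpoints to their children,
  and extends every checkpoint that it visits.
  At stage $t$, working outwards from the root,
  we move programs so that exactly $q_t(\tau)$ programs in all have entered each $\tau$ from its parent.
  This is possible provided
  \begin{equation}\label{eq:flow}
    \sum_{\tau\text{ a child of }\sigma}q_t(\tau)
    \le
    q_t(\sigma)+\lceil I(\sigma)\rceil-\lceil I(\rho)\rceil.
  \end{equation}
  To check \eqref{eq:flow} we may assume that its left-hand side is positive.
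  We have $\theta(\sigma)-d_t(\tau)\le\theta(\sigma)-d_t(\sigma)$ for all children $\tau$,
  and $\theta(\sigma)-d_t(\tau)<0$ for all except possibly the favourite.
  Also $\sum_\tau a_t(\tau)\le a_t(\sigma)+I(\sigma)-I(\rho)$,
  since a program extends at most one child of $\sigma$, and then it extends $\sigma$.
  Summing over the children with positive quota, we bound the left-hand side of \eqref{eq:flow} by
  \begin{multline*}
    a_t(\sigma)+I(\sigma)-I(\rho)+\theta(\sigma)-d_t(\sigma)\\
    =
    \left(a_t(\sigma)+\theta(\rho)-d_t(\sigma)\right)+\lceil I(\sigma)\rceil-\lceil I(\rho)\rceil.
  \end{multline*}
  Taking integer parts gives \eqref{eq:flow}.
  The movements depend only on $M$, $s$, and $h$,
  so the s-m-n theorem provides indices for the programs.

  Now suppose $p_M(f)\ge p$.
  As $h<ps$, infinitely many checkpoints $\sigma_0\sqsubset\sigma_1\sqsubset\cdots$ are prefixes of $f$.
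  Let $k\ge1$, and suppose $\sigma_{k+1}$ never becomes a favourite.
  We claim that the set of $\omega$ whose conjecture on $f$ extends $\sigma_{k-1}$ but not $\sigma_{k+1}$
  has mass at least $h/2$.
  If another child of $\sigma_k$ is the favourite, this follows from the definition of a favourite.
  Otherwise $A_t(\sigma_k,\sigma_{k+1})<h/2$ for all $t$,
  whereas $A_{|\sigma_k|}(\sigma_k,\sigma_{k-1})\ge h$, and the claim again follows.
  Each $\omega$ is counted for at most two values of $k$,
  so there are at most $\lfloor4s/h\rfloor\le4/p$ such $k$.
  Allowing also for $\sigma_1$, we obtain $\lim_t d_t(\sigma_k)\le4/p+1$ for all $k$.

  For all large $k$ we have $\lim_t a_t(\sigma_k)>ps-1$, and hence $\lim_t q_t(\sigma_k)\ge r$.
  Only finitely many programs are output along $f$.
  So from some $k$ on, the sets of programs that enter $\sigma_k$ decrease with $k$ and have at least $r$ elements.
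  At least $r$ programs belong to all these sets.
  They compute $f$, and they are output by different members.
\end{proof}

\section{A game on labelled trees}
\label{sec:game}

We now prepare to show that some loss in Theorem~\ref{thm:finite} is unavoidable.
Fix positive integers $r\le s$ and $r'\le s'$ with $r'/s'\ge r/s$, and put $x:=s/r$.
Two players, Builder and Opponent, label a growing rooted tree.

In each round Builder adds a node $v$:
the root in the first round, and a child of any existing node afterwards.
She gives it a label $c(v)\in[0,1]$ that is a multiple of $1/r$,
and supplies it with one unit of \emph{stock}.
Of this unit, $c(v)$ is new.
The remaining $1-c(v)$ is removed, in multiples of $1/r$,
from the stock still held by proper ancestors of $v$.
Her labels must sum to at most $x$ along every path from the root.

Opponent then gives $v$ his own label, a nonnegative multiple of $1/r'$, subject to two conditions:
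\begin{itemize}
\item[(O1)]
  his labels sum to at most $x$ along every path from the root;
\item[(O2)]
  in every subtree containing the root, the sum of his labels is at least the number of leaves of that subtree
  (a lone root counts as a leaf).
\end{itemize}
Builder wins if in some round Opponent has no legal move.

\begin{lemma}\label{lem:game}
  If Builder has a computable winning strategy, then $[r,s]\FIN\nsubseteq[r',s']\FIN$.
\end{lemma}

\begin{proof}
  Let $z$ be a code for the numbers $r,s,r',s'$ together with a \emph{rival} team of $s'$ learners.
  We describe a process, computable from $z$, that plays Builder's strategy.
  Each portion $1/r$ of stock will be a program whose values are defined by the process.

  Each node $v$ receives a string $\alpha_v$ and, if its round is completed, a string $\sigma_v\sqsupseteq\alpha_v$.
  For the root, $\alpha_v$ is the one-element string $z$.
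  For a child $v$ of $u$, it is $\sigma_u$ followed by the number of the current round.
  Thus incomparable nodes receive incomparable strings.

  After adding $v$, do the following for $t=0,1,\ldots$.
  Make the $r$ programs in the stock of $v$ extend $\alpha_v0^t$.
  Check whether, within $t$ steps on input $\alpha_v0^t$,
  at least $r'$ rivals output programs that are seen in $t$ steps to extend $\alpha_v$.
  If so, set $\sigma_v:=\alpha_v0^t$ and complete the round as follows.
  \emph{Record} at $v$ each of these rivals that has not been recorded at an ancestor of $v$,
  and let Opponent's label be the number of rivals recorded at $v$ divided by $r'$.
  The programs at $v$ remain undefined beyond $\sigma_v$ unless Builder later moves them to a descendant of $v$.

  Opponent's labels satisfy (O1), since a rival is recorded at most once on a path and $s'/r'\le x$.
  They also satisfy (O2).
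  Indeed, each record determines one program of a rival.
  For each leaf $v$ of a subtree, at least $r'$ records on the path to $v$ have programs extending $\alpha_v$,
  and no record can serve two leaves.
  As Builder's strategy is winning, some round is never completed.
  If $v$ is the node added in that round,
  then the $r$ programs at $v$ compute $f_z:=\alpha_v0^\infty$,
  while fewer than $r'$ rivals identify $f_z$.

  It remains to give one team of size $s$ that works for all $z$.
  On input $f$ it simulates the process for $z:=f(0)$.
  Whenever it finds a node $v$ with $\alpha_v$ a prefix of $f$,
  its next $rc(v)$ members output the programs that were new at $v$.
  Such nodes lie on one path, so at most $rx=s$ members are needed.
  On $f_z$ at least $r$ of them succeed.
  So the class of all $f_z$ belongs to $[r,s]\FIN$ and not to $[r',s']\FIN$.
\end{proof}

\begin{remark}
  Extending a function until the rivals commit themselves is the usual way to diagonalize in this area
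  \cite{Freivalds,DKV}.
  Labelled trees are used for Popperian learning by Kummer \cite{Kummer} and Ambainis \cite{Ambainis:PFIN},
  and a game for comparing $\FIN$ teams appears in \cite{AAFS}.
  We will exploit the fact that programs in $\FIN$ may be partial:
  Builder can keep her stock waiting, prepare many branches,
  and decide only afterwards which of them to continue.
\end{remark}

\section{Impossibility of simulation without loss}
\label{sec:exact}

The idea of the next proof is to force Opponent to reproduce certain sums of Builder's labels exactly.
He cannot do so if her labels are finer than his.

\begin{theorem}\label{thm:exact}
  Suppose $r/s<3/7$, $r$ is divisible by $6$, and $r'/s'\ge r/s$.
  If $[r,s]\FIN\subseteq[r',s']\FIN$, then $r$ divides $r'$.
\end{theorem}

\begin{proof}
  We assume that $r$ does not divide $r'$ and give a winning strategy for Builder.
  Since $x>7/3$, there is an integer $k\ge0$ with $x-k/2\in(7/3,17/6]$.
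  Put
  \[
    \eta:=3-x+k/2\in[1/6,2/3).
  \]
  The numbers $\eta$, $1/2$, and $1/3$ are multiples of $1/r$.

  \smallskip\noindent\emph{The hub.}
  Builder creates the root, with label $1$, and makes it the current node.
  She then repeats the following $k$ times.
  She gives the current node two children, each labelled $1/2$ and each taking half of its stock,
  and makes current the child with the larger label of Opponent (the first child in case of a tie).
  Call the last current node the \emph{hub}.
  It holds one unit of stock,
  and Builder's labels strictly below it may sum to $2-\eta$ along any path.

  Write the sum of Opponent's labels on the path to the hub, inclusive, as $1+k/2+\gamma$.
  Then his labels strictly below the hub can sum to at most $2-\eta-\gamma$ along any path.
  His label at the root is at least $1$, and his label at a discarded child is at most that at its sibling.
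  So all his labels so far sum to at most $2(1+k/2+\gamma)-1=k+1+2\gamma$.
  The tree has $k+1$ leaves, and (O2) gives $\gamma\ge0$.

  For a subtree rooted at a child of the hub,
  define its \emph{deficit} to be its number of leaves minus the sum of Opponent's labels in it.
  Applying (O2) to the tree built so far with several such subtrees attached, we obtain:
  \begin{equation}\label{eq:deficit}
    \text{subtrees at distinct children of the hub have total deficit at most $1+2\gamma$.}
  \end{equation}

  \smallskip\noindent\emph{The legs.}
  Let $C$ be the set of multiples of $1/r$ in $[\max(0,1-2\eta),1-\eta]$.
  A \emph{leg of type $c\in C$} consists of a child $u$ of the hub labelled $1$
  and a child $u'$ of $u$ labelled $c$, which takes $1-c$ from $u$.
  It leaves stock $c$ at $u$ and stock $1$ at $u'$, and takes nothing from the hub.
  Let $y$ and $y'$ be Opponent's labels at $u$ and $u'$.

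  By \eqref{eq:deficit}, applied to the one-node subtrees $\{u\}$,
  at most $r'(1+2\gamma)$ legs can have $y<1$.
  There are only finitely many possible pairs $(y,y')$.
  So Builder can add legs until, for each $c\in C$,
  she has three legs of type $c$ with the same pair $(y,y')$ and with $y\ge1$.
  She will use only these legs.
  Put
  \[
    \Delta(c):=(y+y')-(1+c).
  \]

  \smallskip\noindent\emph{The tests.}
  Builder now has three kinds of continuation.
  The \emph{cost} of a continuation is the amount of stock that it needs from the hub;
  she uses only continuations of nonnegative cost.
  \begin{itemize}
  \item
    A \emph{fork of type $c$} adds two leaves, labelled $1-\eta-c$, to the node $u'$ of a leg of type $c$.
    They need stock $2(\eta+c)$, of which the leg supplies $1+c$.
    The cost is $2\eta-1+c$.
    By (O1), the deficit of the resulting subtree is at least
    \[
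      2-(y+y')-2(2-\eta-\gamma-y-y')=(2\eta-1+c)+\Delta(c)+2\gamma.
    \]
  \item
    A \emph{fan of type $c$ and size $j\ge1$} adds $j$ leaves, labelled $1-\eta$,
    to the node $u$ of a leg of type $c$.
    They need stock $j\eta$, of which $u$ supplies $c$.
    The cost is $j\eta-c$.
    The resulting subtree has $j+1$ leaves, including $u'$.
    As $y\ge1$, its deficit is at least
    \[
      j+1-(y+y')-j(2-\eta-\gamma-y)\ge(j\eta-c)-\Delta(c)+\gamma.
    \]
  \item
    A \emph{filler}, used only when $\eta>1/2$,
    is a new child of the hub labelled $4/3-\eta$,
    followed by three children labelled $2/3$ that share its stock equally.
    The cost is $\eta-1/3$.
    If Opponent labels the first node $b$,
    then that node alone has deficit $1-b$,
    and the whole filler has deficit at least $3\eta-3+2b$.
    The average of these two numbers with weights $2/3$ and $1/3$ is $\eta-1/3$.
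    So one of the two subtrees has deficit at least the cost.
  \end{itemize}
  A \emph{test} consists of two or three forks or fans on distinct legs, possibly with one filler,
  of total cost exactly $1$.
  Builder can afford any one test.
  Its forks and fans contribute at least $2\gamma$ to the bounds above.
  By \eqref{eq:deficit}, Opponent survives the test only if
  \begin{equation}\label{eq:test}
    \sum_{\text{forks}}\Delta(c)\le\sum_{\text{fans}}\Delta(c),
  \end{equation}
  where $c$ stands for the type of the fork or fan.
  There are finitely many tests, and Builder knows $\Delta$.
  She plays a test violating \eqref{eq:test}, and we only have to show that one exists.
  Suppose, to the contrary, that all tests satisfy \eqref{eq:test}.

  \smallskip\noindent\emph{Completing a test.}
  Put $t_0:=\max(0,2\eta-1)$, so that the costs of forks lie in $[t_0,\eta]$.
  We claim that every multiple of $1/r$ in $[t_0,1]$ is the cost of one fan,
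  or the total cost of one fan and one filler.
  If $\eta\le1/2$, the numbers $j\eta-c$, $c\in C$,
  are all the multiples of $1/r$ in $[(j+1)\eta-1,(j+2)\eta-1]$,
  and for $j\ge1$ these intervals cover $[0,1]$.
  If $\eta>1/2$, then fans of size $1$, fans of size $1$ with a filler, and fans of size $2$
  give all the multiples of $1/r$ in
  \[
    [2\eta-1,\eta],
    \qquad
    [3\eta-4/3,2\eta-1/3],
    \qquad
    [3\eta-1,2\eta],
  \]
  respectively.
  These intervals cover $[t_0,1]$ because $1/2<\eta<2/3$.

  \smallskip\noindent\emph{The function $\Delta$ is nonpositive.}
  Let $c$ be the smallest point at which $\Delta$ attains its maximum, and suppose $\Delta(c)>0$.
  Let $t:=2\eta-1+c$ be the cost of a fork of type $c$.
  If $1-2t\ge t_0$, two such forks can be completed to a test with a fan of some type $\tilde c$.
  Then \eqref{eq:test} gives $2\Delta(c)\le\Delta(\tilde c)\le\Delta(c)$, which is impossible.

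  If $1-2t<t_0$, then $\eta>1/2$ (as $t\le\eta$), and therefore $t>1-\eta$.
  The number
  \[
    \tilde c:=t-(1-\eta)=c-(2-3\eta)
  \]
  satisfies $0<\tilde c<c$ and so belongs to $C$.
  A fork of type $c$ and a fan of type $\tilde c$ and size $1$ have total cost $t+\eta-\tilde c=1$.
  Now \eqref{eq:test} gives $\Delta(c)\le\Delta(\tilde c)$, contradicting the choice of $c$.

  \smallskip\noindent\emph{The function $\Delta$ vanishes.}
  Take any $c\in C$ and the least $j\ge1$ with $j\eta\ge c$.
  The fan of type $c$ and size $j$ has cost in $[0,\eta]$, and $\eta\le1-t_0$.
  So it can be completed to a test with a second fan, of some type $\tilde c$.
  By \eqref{eq:test}, $\Delta(c)+\Delta(\tilde c)\ge0$.
  Both terms are nonpositive, and so $\Delta(c)=0$.

  It follows that every $c\in C$ is a multiple of $1/r'$.
  But $C$ contains two consecutive multiples of $1/r$,
  since the endpoints of its defining interval are distinct multiples of $1/r$.
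  Hence $r$ divides $r'$, a contradiction.
  Builder's strategy is therefore winning, and Lemma~\ref{lem:game} completes the proof.
\end{proof}

We can now answer the team simulation problem for $\FIN$.
The answer is negative even if the size of the team may depend on the learner being simulated.

\begin{corollary}\label{cor:single}
  There is a probabilistic finite learner $M$ such that, for every $p\in(0,3/7)$,
  the class $\{f\mid p_M(f)\ge p\}$ belongs to no $[r',s']\FIN$ with $r'/s'\ge p$.
\end{corollary}

\begin{proof}
  The strategy in Theorem~\ref{thm:exact} and the team in Lemma~\ref{lem:game}
  are computable uniformly in $r,s,r',s'$.
  Let $M$ decode these numbers from $f(0)$
  and run a uniformly random member of the corresponding team of size $s$.
  Given $p$ and a rival team of ratio $r'/s'\ge p$,
  choose a fraction $r/s<3/7$ in $[p,r'/s']$ with $r$ divisible by $6$ and greater than $r'$.
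  The function $f_z$ of Lemma~\ref{lem:game} satisfies $p_M(f_z)\ge r/s\ge p$,
  and fewer than $r'$ rivals identify it.
\end{proof}

Combining this with Theorem~\ref{thm:finite}, we obtain nearly matching bounds.

\begin{corollary}\label{cor:tight}
  Let $0<p<3/7$.
  For every $s$, the largest $r\ge0$ with $\FIN\pr{p}\subseteq[r,s]\FIN$ satisfies
  \[
    ps-4/p-3<r<ps.
  \]
  In particular, for rational $\rho\in(0,1]$,
  the collection $\FIN\pr{p}$ is contained in some $[r,s]\FIN$ with $r/s=\rho$ if and only if $\rho<p$.
\end{corollary}

At ratio $1/2$, teams of all sizes give only two collections, $[1,2]\FIN$ and $[2,4]\FIN$ \cite{JSV}.
At each rational ratio below $3/7$ they give infinitely many.

\begin{corollary}
  Let $r/s=r'/s'<3/7$, and let $r$ be divisible by $6$.
  Then $[r,s]\FIN\subseteq[r',s']\FIN$ if and only if $r$ divides $r'$.
\end{corollary}

\begin{proof}
  If $r$ divides $r'$, take $r'/r$ copies of each member.
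  The converse is Theorem~\ref{thm:exact}.
\end{proof}

\begin{remark}
  Corollary~\ref{cor:tight} implies that the collections $\FIN\pr{p}$, $p<3/7$, are all different.
  This contradicts the assertion in \cite{AAFS}
  that the probabilities at which $\FIN\pr{p}$ changes are well ordered.
  (According to \cite{Ambainis:survey}, Section~6,
  an error was found in the conference version of that argument.)
  Our proofs use no result of \cite{AAFS}.
\end{remark}

\section{Conclusion}

In both models, a probabilistic learner with success probability $p$
can be replaced by a finite team of any rational ratio below $p$,
and in general not by a team of ratio $p$.
Two quantitative questions remain open.

For language identification we do not know the right order of the loss.
Theorem~\ref{thm:languages} bounds it by $O(s^{3/4})$ members,
and it would be interesting to know whether it stays bounded for fixed $p$, as it does in finite learning.
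A first step would be to find the best error term in \eqref{eq:sparse}.

For finite learning, Theorem~\ref{thm:finite} covers all $p$,
but we have not determined for which $p$ in $[3/7,1/2)$ a simulation without loss exists.
The constant $3/7$ comes from the inequality $\eta<2/3$ in the proof of Theorem~\ref{thm:exact},
and we do not claim that it is optimal.

\end{document}
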